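\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ren}{\mathsf{D}}
\newcommand{\Was}{\mathsf{W}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Depth Enters the Privacy Loss of Noisy-GD:\\ Matching Per-Layer Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

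\begin{document}
\maketitle

\begin{abstract}
We study the hidden-state privacy loss of clipped noisy gradient descent (Noisy-GD) when each layer of the model is projected onto its own convex set. \citet{CL} proved a convergent R\'enyi DP bound for non-convex losses with $(L,\lambda)$-H\"older continuous gradient. They asked how tight it is and conjectured that a per-layer analysis is needed. For $m$ layers of diameter $D$, their bound grows like $Bm^{(1+\lambda)/2}$, where $B=\eta LD^{1+\lambda}/\sigma^2$. We show that this term can be improved to
\[
\min\{Bm^{(1+\lambda)/2},\,B^{2/(1-\lambda)}\}
\]
and no further. Our upper and lower bounds agree up to universal constants (which also multiply $B$), a factor of the R\'enyi order, and an additive term logarithmic in the dataset size. Thus for every $\lambda<1$ the privacy loss is bounded independently of the number of iterations, the number of layers and the dimension. For smooth losses there is a threshold: the loss is bounded independently of $m$ when $B$ is small, and grows linearly in $m$ when $B$ is large. Both bounds extend to unequal layers and to any concave modulus of continuity. The upper bound rests on a layer-wise Wasserstein contraction and on backward tracking of relative entropy. The lower bound builds an oscillator and a counter out of clipped gradients.
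\end{abstract}

\section{Introduction}
Noisy gradient descent with per-sample clipping \citep{Abadi} is the standard way to train a model with differential privacy (DP). When only the last iterate is released and the domain is bounded, its privacy loss stops growing with the number of iterations. \citet{AT} proved this for smooth convex losses. \citet{CL} obtained a R\'enyi DP bound that needs only a H\"older continuous gradient.

These bounds depend on the domain through its Euclidean diameter. Weight constraints, however, are usually imposed on each layer, neuron or coordinate separately. We call any such block a \emph{layer}. A model with $m$ layers of diameter $D$ has diameter $\sqrt m D$, so bounds that converge in time still diverge with the size of the model. \citet{CL} close with several open problems, among them a per-layer analysis, non-uniform H\"older conditions, and lower bounds. Together these raise two questions. \textit{Must the convergent privacy loss grow with the number of layers? If not, how far can the bound be improved?}

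\begin{table}[h]
\centering
\caption{Privacy loss over all numbers of iterations, for $m$ layers of diameter $D$ and $(L,\lambda)$-H\"older gradient. Here $B=\eta LD^{1+\lambda}/\sigma^2$ and $c,C$ are universal constants. We omit leading constants, a term of the upper bound that vanishes as the dataset size $n$ grows, and a term $-C\log n$ of the lower bound. Corollary~\ref{cor:holder} is the precise statement.}
\label{tab}
\vspace{0.1in}
\begin{tabular}{@{}lcc@{}}
\toprule
 & $0<\lambda<1$ & $\lambda=1$\\ \midrule
\citet{CL} & $\alpha Bm^{(1+\lambda)/2}$ & $\alpha Bm$\\
Our upper bound & $\alpha\min\{Bm^{(1+\lambda)/2},(CB)^{2/(1-\lambda)}\}$ & $\alpha Bm\,\mathbf 1\{B\ge c\}$\\
Our lower bound & $\min\{Bm^{(1+\lambda)/2},(cB)^{2/(1-\lambda)}\}$ & $Bm\,\mathbf 1\{B\ge C\}$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions and Analysis Overview}
\textbf{Contributions.} We answer both questions in the full batch setting (Table~\ref{tab}). We add no assumption on the loss. In particular, it may couple all the layers.

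When $\lambda<1$, depth matters only up to about $B^{2/(1-\lambda)}$ layers. Up to that point the bound of \citet{CL} has the right order, apart from the factor $\alpha$ and the additive $\log n$. Beyond it the privacy loss saturates, and our lower bound shows that the exponent $2/(1-\lambda)$ is optimal. A constant privacy level therefore needs only $\sigma^2\gtrsim\eta LD^{1+\lambda}+\eta KD/n$, where $K$ is the clipping norm. The earlier bound needs $\sigma^2\gtrsim \eta LD^{1+\lambda}m^{(1+\lambda)/2}$. For coordinate-wise weight clipping, $m$ is the number of parameters.

For smooth losses and layers of diameters $D_j$, put $B_j=\eta LD_j^2/\sigma^2$. The earlier bound charges $\sum_jB_j$. We show that the layers with $B_j$ below a constant can be removed from this sum, and that the layers with $B_j$ above a constant cannot (Corollary~\ref{cor:smooth}).

\textbf{Analysis.} Let $\cK=\cK_1\times\dots\times\cK_m$, where $\cK_j$ is compact and convex with diameter at most $D_j$. Given losses $\ell_1,\dots,\ell_n$, a step size $\eta$ and a point $W_0\in\cK$, Noisy-GD iterates
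\begin{equation}\label{eq:alg}
W_{t+1}=\Pi_\cK\big[W_t+b(W_t)+G_t\big],\qquad b(w)=-\frac\eta n\sum_{i=1}^n\Pi_{B_K}[\nabla\ell_i(w)],
\end{equation}
and releases $W_T$. Here $\Pi$ is Euclidean projection, $B_K$ is the ball of radius $K$, and the $G_t\sim N(0,\sigma^2I)$ are independent. We call $b$ the drift.

Shifted divergence analysis uses the projection only as a nonexpansive map with bounded range. We use the fact that it erases information in every layer at once. Over $\tau$ steps, a layer much narrower than $\sigma\sqrt\tau$ forgets where it started. The layers interact, and their joint law can be far from a product. However, freezing a \emph{single} narrow layer inside the drift hardly changes the law of the path. We freeze a different layer for each block of a gradient, and obtain a $2$-Wasserstein contraction that is free of $m$. To turn it into a R\'enyi bound, we tilt the output law arbitrarily and show that the relative entropy of the tilt decays geometrically backward in time.

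For the lower bound, we make many layers rotate together as an oscillator whose mean speed depends on the data. The remaining layers record the number of turns along an exponentially long helix. Noise almost never moves the iterate to another strand of the helix. A relative change in speed of order $1/n$ therefore accumulates until it can be read from the last iterate.

\section{Preliminaries}
\textbf{Notations.} We write $\|\cdot\|$ for Euclidean and operator norms, $w^j$ for layer $j$ of $w$, and $w^{-j}$ for the other layers. The $2$-Wasserstein distance is $\Was$. The letters $c,C$ denote positive universal constants that may change from line to line.

\textbf{R\'enyi differential privacy.} Two datasets of size $n$ are adjacent if they differ in at most one point. For $\alpha>1$, let $\Ren_\alpha(\mu\|\mu')=\frac1{\alpha-1}\log\E_{\mu'}(d\mu/d\mu')^\alpha$. It decreases to $\KL(\mu\|\mu')$ as $\alpha\downarrow1$, provided it is finite for some $\alpha$. An algorithm is $(\alpha,\varepsilon)$-RDP if its output laws on adjacent datasets have divergence at most $\varepsilon$ \citep{Mironov}. We use the following form of the variational formula for R\'enyi divergence \citep[see][]{Anantharam}, proved in Appendix~\ref{apx:basic}.

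\begin{lemma}[Variational form]\label{lem:var}
Let $a>0$. Then $\Ren_\alpha(\mu\|\mu')\le\alpha a^2$ for all $\alpha>1$ if and only if $\sqrt{\KL(\nu\|\mu')}\le\sqrt{\KL(\nu\|\mu)}+a$ for all probability measures $\nu$.
\end{lemma}

\textbf{Assumption on the loss.} Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. A differentiable loss \emph{has modulus $\omega$} if $\|\nabla\ell(x)-\nabla\ell(y)\|\le\omega(\|x-y\|)$ on $\cK$. An $(L,\lambda)$-H\"older gradient corresponds to $\omega(r)=Lr^\lambda$. Define
\[
s=\frac{2\eta K}n,\qquad \Omega(r)=\eta\min\{\omega(r),2K\}+s,\qquad \Delta(u)=\Big(\sum_{j:\,D_j>u}D_j^2\Big)^{1/2}.
\]
Thus $\Delta(u)$ bounds the joint diameter of the layers wider than $u$. Clipping is nonexpansive and $\Omega$ is concave. Hence the drifts $b,b'$ of adjacent datasets satisfy, for all $x,y\in\cK$ and $r>0$,
\begin{equation}\label{eq:drift}
\|b(x)-b'(y)\|\le\Omega(\|x-y\|)\le\Omega(r)\max\{1,\|x-y\|/r\}.
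\end{equation}

\begin{definition}[Worst-case privacy loss]
Given $\eta,\sigma,K,n,\omega$ and $D_1,\dots,D_m$, let $\varepsilon^\star(\alpha)$ be the supremum of $\Ren_\alpha(W_T\|W_T')$. The supremum is over all $T$, all layers of any dimension with diameters at most $D_j$, all starting points $W_0=W_0'$, and all adjacent datasets of losses with modulus $\omega$.
\end{definition}
Any RDP bound that holds for all $T$ and depends only on these parameters is at least $\varepsilon^\star(\alpha)$.

\textbf{Standard tools.} We use post-processing, the chain rule for $\KL$, and the joint convexity of $\KL$ and of $\exp((\alpha-1)\Ren_\alpha)$. The last of these extends our upper bound to random data-independent $W_0$. We also use the following facts.
\begin{itemize}
\item \emph{Gaussian composition.} Consider two sequences of length $t$ whose $i$-th terms, given the past, have laws $N(m_i,\sigma^2I)$ and $N(m_i',\sigma^2I)$. Their $\KL$ divergence is $\sum_i\E\|m_i-m_i'\|^2/(2\sigma^2)$, with expectation under the first law. If $\|m_i-m_i'\|\le a$ for every past, then $\Ren_\alpha\le\alpha ta^2/(2\sigma^2)$.
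\item \emph{Pinsker and Bretagnolle--Huber.} $\TV\le\sqrt{\KL/2}$ and $\TV\le1-\frac12e^{-\KL}$.
\item \emph{Gaussian transport and concentration.} If $\gamma=N(0,\sigma^2I)$, then $\Was(\nu,\gamma)^2\le2\sigma^2\KL(\nu\|\gamma)$ \citep{Talagrand}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
\item \emph{Kirszbraun's theorem.} A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
\end{itemize}

\section{Our per-layer privacy loss analysis}
Both main theorems involve a time scale $\tau$, a length scale $r$, and the ratio
\[
\Phi=\frac{r^2}{\sigma^2\tau}.
\]
One hypothesis compares $r$ with the drift difference accumulated over $\tau$ steps. The other compares $r$ with the joint diameter of the layers that noise cannot cross in $\tau$ steps. The lower bound reverses both inequalities.

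In the proofs of the two theorems, of their lemmas and of Proposition~\ref{prop:tv}, we choose the unit of length so that
\begin{equation}\label{eq:norm}
\sigma^2\tau=1,\qquad\text{and hence}\qquad\Phi=r^2 .
\end{equation}
This loses nothing. With $u=\sigma\sqrt\tau$, divide $\cK,\eta,\sigma,r$ by $u$, and replace $\ell$ by $\ell(u\,\cdot)/u$ and $\omega$ by $\omega(u\,\cdot)$.

\subsection{The upper bound}
\begin{theorem}[Per-layer upper bound]\label{thm:upper}
Let $\theta=10^{-4}$. Suppose that an integer $\tau\ge2$ and a number $r>0$ satisfy
\[
\tau\,\Omega(r)\le\theta r\qquad\text{and}\qquad\Delta(\theta\sigma\sqrt\tau)\le r .
\]
Then $\varepsilon^\star(\alpha)\le4\alpha\Phi$ for all $\alpha>1$.
\end{theorem}

Taking $r=\Delta(0)$ gives a bound in terms of the full diameter. The gain comes from taking $\tau$ so large that most layers drop out of $\Delta$. The proof uses the loss only through \eqref{eq:drift}, so it also covers arbitrary clipped losses, with $\Omega\equiv2\eta K+s$.

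Fix adjacent datasets, which may be equal. Let $P^t,Q^t$ be their $t$-step kernels, and let $\mu_t,\mu_t'$ be the laws of $W_t,W_t'$. By \eqref{eq:drift},
\begin{equation}\label{eq:small}
\|b(x)-b'(y)\|\le\frac\theta\tau\max\{r,\|x-y\|\}.
\end{equation}
We need three lemmas. The first is the shift argument of \citet{FMTT} and \citet{AT}, in the interpolated form of \citet{AC} and \citet{BSA}. We include its proof in Appendix~\ref{apx:basic}.

\begin{lemma}[Shift lemma]\label{lem:shift}
Run two chains of the form \eqref{eq:alg} from $x$ and $y$, with possibly time-dependent drifts $b_i$ and $b_i'$. Let $z=\|x-y\|$. Assume that $\|b_i(v)-b_i'(v')\|\le a$ whenever $v,v'\in\cK\cup\{x,y\}$ and $\|v-v'\|\le z$. Then their laws at time $t\ge1$ satisfy $\Ren_\alpha\le\alpha t(z/t+a)^2/(2\sigma^2)$.
\end{lemma}
With \eqref{eq:norm} and \eqref{eq:small}, this gives
\begin{equation}\label{eq:shift}
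\Ren_\alpha(P_x^{k\tau}\|Q_y^{k\tau})\le\frac{2\alpha}k\big(\|x-y\|+r\big)^2\qquad\text{for integers }1\le k\le1/\theta.
\end{equation}
The second lemma is the only place where the product structure is used. It is proved in Appendix~\ref{apx:contract}.

\begin{lemma}[Layer-wise contraction]\label{lem:contract}
For all laws $\rho,\rho'$ on $\cK$, we have $\Was(\rho P^\tau,\rho'Q^\tau)\le\frac12\Was(\rho,\rho')+2r$.
\end{lemma}

The third lemma takes the place of the diameter bound in earlier analyses. It is proved in Appendix~\ref{apx:transport}.

\begin{lemma}[Time-uniform transport inequality]\label{lem:transport}
For every $t$ and every law $\nu$ on $\cK$, both $\Was(\nu,\mu_t)$ and $\Was(\nu,\mu_t')$ are at most $4\sqrt{\KL(\nu\|\mu_t)}+6r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\nu$ with $H=\KL(\nu\|\mu_T)<\infty$. By Lemma~\ref{lem:var}, it suffices to show that $\KL(\nu\|\mu_T')\le(\sqrt H+2r)^2$.

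Reweight the law of the path $(W_t)_{t\le T}$ by $\frac{d\nu}{d\mu_T}(W_T)$, and let $\nu_t$ be the resulting marginals. Put $H_t=\KL(\nu_t\|\mu_t)$ and $H_t'=\KL(\nu_t\|\mu_t')$. For $t<u$, let $R_x$ be the reweighted law of $W_u$ given $W_t=x$. The density of the reweighted pair $(W_t,W_u)$ depends only on $W_u$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
H_u-H_t=\int\KL(R_x\|P_x^{u-t})\,d\nu_t(x)\ge0 .
\end{equation}
Now let $u-t=M:=7200\tau$. By \eqref{eq:shift} and Lemma~\ref{lem:var},
\[
\sqrt{\KL(R_x\|Q_y^M)}\le\sqrt{\KL(R_x\|P_x^M)}+\frac{\|x-y\|+r}{60}.
\]
We integrate this in two ways, using Minkowski's inequality each time. Taking $y=x$ and using the chain rule gives
\begin{equation}\label{eq:follow}
H_u'\le H_t'+\big(\sqrt{H_u-H_t}+r/60\big)^2 .
\end{equation}
Alternatively, draw $(x,y)$ from an optimal coupling of $\nu_t$ and $\mu_t'$. Joint convexity and Lemma~\ref{lem:transport} give
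\begin{equation}\label{eq:restart}
\sqrt{H_u'}\le\sqrt{H_u-H_t}+\frac{4\sqrt{H_t}+7r}{60}.
\end{equation}

\emph{Backward decay.} Inequality \eqref{eq:restart} also holds when the two datasets are equal, and then its left side is $\sqrt{H_u}$. Hence
\[
H_t\le2\sqrt{H_u}\big(\sqrt{H_u}-\sqrt{H_u-H_t}\big)\le\frac{8H_u+14r\sqrt{H_u}}{60}\le\frac{H_u}4+\frac{r^2}8 .
\]
In particular, $H_{u-M}\le H_u/2$ whenever $H_u\ge r^2$.

\emph{Summation.} Let $t_i=T-iM$, and let $I$ be the first index with $t_I<M$ or $H_{t_I}\le r^2$. For $i<I$ we have $r^2<H_{t_i}\le2^{-i}H$, so \eqref{eq:follow} yields
\[
(H'_{t_i}-H_{t_i})-(H'_{t_{i+1}}-H_{t_{i+1}})\le\frac{r\sqrt{H_{t_i}}}{30}+\frac{r^2}{3600}\le\frac{2^{-i/2}\,r\sqrt H}{20}.
\]
These terms sum to at most $r\sqrt H$.

If $t_I\ge M$, then $H_{t_I}\le r^2$, and \eqref{eq:restart} gives $H'_{t_I}\le4r^2$. If $t_I<M$, Gaussian composition gives $\Ren_\alpha(\mu_{t_I}\|\mu'_{t_I})\le3600\,\alpha\theta^2r^2\le\alpha r^2$, so that $H'_{t_I}-H_{t_I}\le2r\sqrt H+r^2$. In both cases
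\[
H_T'\le H+3r\sqrt H+4r^2\le(\sqrt H+2r)^2 .\qedhere
\]
\end{proof}

\subsection{The lower bound}\label{sec:lower}
\begin{theorem}[Per-layer lower bound]\label{thm:lower}
There are universal constants $c_0>0$ and $C_0\ge1$ with the following property. Let $n\ge4$, and suppose that an integer $\tau\ge1$ and a number $r>0$ satisfy
\[
\tau\,\Omega(r)\ge C_0r,\qquad\Delta(C_0\sigma\sqrt\tau)\ge r,\qquad\Phi\ge C_0\log n .
\]
Then there are layers of diameters at most $D_j$, adjacent datasets of losses with modulus $\omega$, a starting point, a time $T$ and an event $\mathcal A$ such that
\[
\Pr[W_T\in\mathcal A]\ge\tfrac12\qquad\text{and}\qquad\Pr[W_T'\in\mathcal A]\le e^{-c_0\Phi}.
\]
Moreover, $\varepsilon^\star(\alpha)\ge c_0\Phi/4$ for all $\alpha>1$.
\end{theorem}

The event $\mathcal A$ also rules out $(\varepsilon,1/4)$-DP for every $\varepsilon<c_0\Phi-\log4$.

We first note that \emph{any product of factors of diameter at most $C_0/2$, whose squared diameters sum to at most $r^2/2$, is an admissible domain}. To see this, place the factors into the layers with $D_j>C_0$, and move to the next layer when a factor does not fit. Each layer left behind holds squared diameter at least $3D_j^2/4$. Since $\Delta(C_0)\ge r$, we never run out of layers. Unused layers are single points.

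The first hypothesis implies that either $\tau s\ge C_0r/2$ or
\begin{equation}\label{eq:case}
\tau\eta\min\{\omega(r),2K\}\ge C_0r/2 .
\end{equation}
In the first case linear losses suffice (Appendix~\ref{apx:linear}), so assume \eqref{eq:case}. We fix a small universal $\zeta>0$ and then take $C_0$ large in terms of $\zeta$. Throughout the construction, $c$ and $C$ depend on neither $\zeta$ nor $C_0$. Put
\[
\kappa=1/\tau=\sigma^2,\quad R=r/8,\quad d_1=\lceil\zeta^4R^2\rceil,\quad d_2=\lceil\zeta R^2\rceil,\quad N=\lfloor e^{d_2/8}\rfloor,\quad n_0=\lfloor n/4\rfloor .
\]
Since $r^2\ge C_0$, we may assume $\zeta^4R^2\ge1$.

\textbf{The domain.} Identify $\CC$ with $\R^2$, and let
\[
\mathcal X=\{x\in\CC^{d_1}:|x_k|\le2R/\sqrt{d_1}\ \ \forall k\},\qquad\mathcal Y=\{y\in\CC^{d_2}:|y_k|\le R/\sqrt{d_2}\ \ \forall k\}.
\]
The domain is $\mathcal X\times\mathcal Y\times\{0\}$. Its discs have diameter at most $4/\zeta^2$, and their squared diameters sum to $20R^2$, so it is admissible. The last coordinate $z$ is always projected to $0$ and serves only to control the clipping. We write $w=(x,y)$.

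\textbf{The helix.} For integers $0\le a_k<N$, let $\gamma(\psi)=(R/\sqrt{d_2})\,(e^{\ii a_k\psi/N})_{k\le d_2}$. We choose the $a_k$ so that
\begin{equation}\label{eq:sep}
\|\gamma(\psi+2\pi j)-\gamma(\psi)\|^2=\frac{2R^2}{d_2}\sum_k\Big(1-\cos\frac{2\pi ja_k}N\Big)>R^2\qquad(1\le j<N).
\end{equation}
Such a choice exists. For independent uniform $a_k$, Hoeffding's inequality shows that each $j$ fails with probability at most $e^{-d_2/8}\le1/N$.

Let $\uu=(1,\dots,1)/\sqrt{d_1}$ and $p(x)=\sum_kx_k/\sqrt{d_1}$. The helix is
\[
\Gamma(\psi)=(Re^{\ii\psi}\uu,\ \gamma(\psi)),\qquad\psi\in\R/2\pi N\mathbb Z .
\]
Let $\mathcal T$ be the open set of those $w$ with $p(x)\ne0$ for which some $\psi\equiv\arg p(x)\pmod{2\pi}$ has $\|w-\Gamma(\psi)\|<R/2$. By \eqref{eq:sep} this $\psi$ is unique. We call it $\psi(w)$ and put $E(w)=\|w-\Gamma(\psi(w))\|$. On $\mathcal T$ we have $|p(x)|>R/2$, and $\psi(w)$ is locally a branch of $\arg p(x)$.

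The next lemma provides a drift that pulls toward the helix and rotates at a speed set by the data.

\begin{lemma}[Realization by clipped gradients]\label{lem:real}
There are datasets $\mathcal D_0,\dots,\mathcal D_{n_0}$, each consisting of $n$ losses with modulus $\omega$, such that consecutive datasets differ in two points. The $w$-part of the drift of $\mathcal D_l$ is a field $b_\beta$ with $\beta=\zeta l/n_0$. This field is $C\kappa$-Lipschitz, satisfies $\|b_\beta-b_0\|\le\kappa\beta R$, and equals
\[
b_\beta(w)=\kappa\big[\Gamma(\psi(w))+(\ii\beta Re^{\ii\psi(w)}\uu,\,0)-w\big]\qquad\text{for }w\in\mathcal T\text{ with }E(w)\le R/4 .
\]
\end{lemma}

Near the helix, the $x$-part of this drift does not depend on $y$. We therefore define the \emph{oscillator} on all of $\mathcal X$ by
\begin{equation}\label{eq:osc}
X_{t+1}=\Pi_{\mathcal X}[X_t+a_\beta(X_t)+G_t],\qquad a_\beta(x)=\kappa\big[(1+\ii\beta)o(x)-x\big],\qquad X_0=R\uu .
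\end{equation}
Here $o(x)=R\uu\,p(x)/|p(x)|$, with $o(x)=R\uu$ if $p(x)=0$. Let $\xi_i\in(-\pi,\pi]$ be the argument of $p(X_{(i+1)\tau})/p(X_{i\tau})$. The total angle turned is $\Xi_k=\sum_{i<k}\xi_i$.

\begin{lemma}[The last iterate stores the total angle]\label{lem:counter}
Run Noisy-GD on $\mathcal D_l$ from $\Gamma(0)$, and drive the oscillator with the $x$-part of the same noise. With probability at least $1-ke^{-cR^2}$, we have $W_{k\tau}\in\mathcal T$ and $\psi(W_{k\tau})\equiv\Xi_k\pmod{2\pi N}$.
\end{lemma}

\begin{lemma}[Mean and variance of the total angle]\label{lem:osc}
We have $\E_{\beta=\zeta}\,\Xi_k-\E_{\beta=0}\,\Xi_k\ge k\zeta/8$. For every $\beta\in[0,\zeta]$, we have $\operatorname{Var}\Xi_k\le ke^{C\zeta^2R^2}$.
\end{lemma}
These three lemmas are proved in Appendices~\ref{apx:real}--\ref{apx:osc}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lfloor N/2\rfloor$ and $T=k\tau$. Then $e^{\zeta R^2/9}\le k\le e^{\zeta R^2}$. Since $|\Xi_k|<\pi N$, on the event of Lemma~\ref{lem:counter} the angle $\Xi_k$ is the representative of $\psi(W_T)$ in $(-\pi N,\pi N]$.

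By Lemma~\ref{lem:osc}, there is an $l$ such that the means of $\Xi_k$ under $\mathcal D_l$ and $\mathcal D_{l+1}$ differ by at least $k\zeta/(8n_0)\ge k\zeta/(2n)$. Test between these datasets by comparing $\psi(W_T)$ with the midpoint of the two means. By Chebyshev's inequality, each error probability is at most
\[
ke^{-cR^2}+\frac{16n^2e^{C\zeta^2R^2}}{\zeta^2k}\le e^{-\zeta R^2/20}.
\]
Here we used $\log n\le64R^2/C_0$, with $\zeta$ small and then $C_0$ large.

Some dataset $\mathcal D$ is adjacent to both $\mathcal D_l$ and $\mathcal D_{l+1}$. One outcome of the test has probability at least $1/2$ under $\mathcal D$. That outcome is an error under one of the two neighbors, and we take it as $\mathcal A$. Finally, post-processing to the indicator of $\mathcal A$ gives $\Ren_\alpha\ge\KL\ge c_0\Phi/2-\log2\ge c_0\Phi/4$.
\end{proof}

\subsection{H\"older continuous gradients and smooth losses}
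We now specialize the two theorems; the choices of $\tau$ and $r$ are given in Appendix~\ref{apx:cor}. For $\lambda\in[0,1]$, define
\[
\phi_\lambda(B)=\begin{cases}B^{2/(1-\lambda)}&\text{if }B<m^{(1-\lambda)/2},\\ Bm^{(1+\lambda)/2}&\text{otherwise.}\end{cases}
\]
For $\lambda<1$ this is the minimum of the two expressions. For $\lambda=1$ the first expression is read as $0$.

\begin{corollary}[Equal layers, H\"older gradient]\label{cor:holder}
Let $D_j=D$ for all $j$, $\omega(r)=Lr^\lambda$ and $n\ge4$. Put $B=\eta LD^{1+\lambda}/\sigma^2$ and $S=2\eta KD/(n\sigma^2)$. Assume that single steps are small, in the sense that $\sigma\le cD$ and $\eta L(\sqrt mD)^\lambda+s\le c\sqrt mD$. Then
\[
\varepsilon^\star(\alpha)\le C\alpha\big[\phi_\lambda(CB)+\phi_0(CS)\big].
\]
Assume also that $Lr^\lambda\le2K$ at $r=D\min\{\sqrt m,B^{1/(1-\lambda)}\}$, read as $r=\sqrt mD$ if $\lambda=1$. Then
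\[
\varepsilon^\star(\alpha)\ge c\big[\phi_\lambda(cB)+\phi_0(cS)\big]-C\log n .
\]
\end{corollary}
The condition on $K$ says that clipping does not already improve the modulus at the relevant scale. In particular, smooth non-convex losses with $B\le c$ have privacy loss $O(\alpha S^2)$. This is of order $1/n^2$, uniformly in $T$, $m$ and the dimension.

\begin{corollary}[Unequal layers, smooth loss]\label{cor:smooth}
Let $\omega(r)=Lr$ with $0<\eta L\le c$, let $n\ge4$, and put $B_j=\eta LD_j^2/\sigma^2$. Then
\[
c\sum_{j:\,B_j>C}B_j-C\log n\ \le\ \varepsilon^\star(\alpha)\ \le\ C\alpha\Big(\sum_{j:\,B_j>c}B_j+\frac{\eta K^2}{L\sigma^2n^2}\Big),
\]
where the lower bound assumes $L\Delta(0)\le2K$.
\end{corollary}

The condition $\Phi\gtrsim\log n$ in Theorem~\ref{thm:lower} cannot be dropped, as the next result shows (Appendix~\ref{apx:tv}).

\begin{proposition}[Exponentially large datasets]\label{prop:tv}
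Under the hypotheses of Theorem~\ref{thm:upper}, suppose that $\varsigma:=2\eta K\sqrt\tau/(n\sigma)\le1$. Then $\TV(W_T,W_T')\le Ce^{144\Phi}\varsigma\sqrt{\log(e/\varsigma)}$ for all $T$.
\end{proposition}
For example, if $\eta K\sqrt\tau/\sigma\le\sqrt n$ and $\Phi\le10^{-3}\log n$, then the total variation distance is $O(n^{-1/3})$ at every depth.

\section{Related Works}
Privacy amplification by iteration is due to \citet{FMTT}. Convergent bounds were proved for strongly convex losses by \citet{CYS} and \citet{YS}, and for convex losses on bounded domains by \citet{AT}, who also gave a lower bound in that setting. Beyond smooth convex losses, the closest results to ours are those of \citet{CL} and of \citet{BFG}, who optimize the shifts under a modulus of continuity. Other bounds on bounded domains are due to \citet{AD}, \citet{KR} and \citet{Liang}. These bounded-domain results are stated in terms of the diameter of the whole domain, and they degrade as $m$ grows. \citet{Bertazzi} obtain time-uniform guarantees for non-convex Langevin algorithms, with confinement supplied by a strongly convex regularizer. In our setting the confinement comes from the constraints alone.

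On the negative side, \citet{Annamalai} and \citet{Steinke} construct non-convex objectives whose last iterate encodes the history of the run, and \citet{Cebere} audit the hidden-state model. We share the idea of storing evidence in the iterate. Our example has to do so with a prescribed modulus of continuity and prescribed layer diameters. It is a finite-memory test in the spirit of \citet{HC}, and its memory is a curve on a torus of the kind used in analog coding \citep{VC}. That clipped gradients need not form a gradient field was observed by \citet{Song}.

Dimension-free estimates for weakly coupled systems have a long history. \citet{Eberle} proves contraction of interacting diffusions in an $\ell_1$-type Wasserstein distance, under an $\ell_1$ Lipschitz condition on the interaction. For Gibbs measures, spectral conditions appear in \citet{Ledoux} and \citet{BB}. We need a Euclidean condition for a projected chain that is neither reversible nor stationary, and the freezing argument provides one. We borrow the duality between gradient and Wasserstein estimates from \citet{Kuwada}, the passage from contraction to transport inequalities from \citet{DGW}, and the weighted coupling metric from \citet{HM}.

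\section{Conclusions and Open Problems}
The Euclidean diameter does not govern the hidden-state privacy loss on a product domain. The term $Bm^{(1+\lambda)/2}$ of \citet{CL} can be replaced by $\phi_\lambda(CB)$, and an explicit family of losses limits any further improvement. Several gaps remain.

\textbf{Constants and the R\'enyi order.} Our constants are large and unoptimized, so the upper bound is not yet a practical accountant. The two bounds also differ by a factor $\alpha$.

\textbf{Losses that are never clipped.} Our oscillator uses clipping to produce a drift that is not a gradient. We prove no matching lower bound for $K$-Lipschitz losses.

\textbf{Fixed horizons and fixed layers.} The lower bound takes the worst case over $T$ and over the shapes of the layers. It uses $T=\tau e^{\Theta(\Phi)}$ and products of discs. We do not determine the privacy loss at each given $T$.

\textbf{Mini-batches.} It would be useful to combine the layer-wise contraction with amplification by subsampling.

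\begin{thebibliography}{99}\small
\bibitem[Abadi et al.(2016)]{Abadi} M.~Abadi et al. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem[Altschuler \& Chewi(2023)]{AC} J.~Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.
\bibitem[Altschuler \& Talwar(2022)]{AT} J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. \emph{NeurIPS}, 2022.
\bibitem[Anantharam(2018)]{Anantharam} V.~Anantharam. A variational characterization of R\'enyi divergences. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem[Annamalai(2024)]{Annamalai} M.~S.~M.~S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.
\bibitem[Asoodeh \& Diaz(2023)]{AD} S.~Asoodeh and M.~Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.
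\bibitem[Bauerschmidt \& Bodineau(2019)]{BB} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 2019.
\bibitem[Bertazzi et al.(2025)]{Bertazzi} A.~Bertazzi, T.~Johnston, G.~Roberts and A.~Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150.
\bibitem[Bok et al.(2024)]{BSA} J.~Bok, W.~Su and J.~Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278.
\bibitem[Bravo et al.(2025)]{BFG} M.~Bravo, J.~Flores-Mella and C.~Guzm\'an. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.
\bibitem[Cebere et al.(2024)]{Cebere} T.~Cebere, A.~Bellet and N.~Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457.
\bibitem[Chien \& Li(2025)]{CL} E.~Chien and P.~Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. \emph{ICLR}, 2025. arXiv:2410.01068.
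\bibitem[Chourasia et al.(2021)]{CYS} R.~Chourasia, J.~Ye and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. \emph{NeurIPS}, 2021.
\bibitem[Djellout et al.(2004)]{DGW} H.~Djellout, A.~Guillin and L.~Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.}, 2004.
\bibitem[Eberle(2016)]{Eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Relat. Fields}, 2016.
\bibitem[Feldman et al.(2018)]{FMTT} V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem[Hairer \& Mattingly(2011)]{HM} M.~Hairer and J.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
\bibitem[Hellman \& Cover(1970)]{HC} M.~Hellman and T.~Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 1970.
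\bibitem[Kong \& Ribero(2024)]{KR} W.~Kong and M.~Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237.
\bibitem[Kuwada(2010)]{Kuwada} K.~Kuwada. Duality on gradient estimates and Wasserstein controls. \emph{J. Funct. Anal.}, 2010.
\bibitem[Ledoux(2001)]{Ledoux} M.~Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. \emph{S\'eminaire de Probabilit\'es XXXV}, 2001.
\bibitem[Liang et al.(2025)]{Liang} H.~Liang, W.~Zhang, X.~He, K.~Wu and H.~Xing. An improved privacy and utility analysis of differentially private SGD with bounded domain and smooth losses. arXiv:2502.17772.
\bibitem[Mironov(2017)]{Mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[Song et al.(2021)]{Song} S.~Song, T.~Steinke, O.~Thakkar and A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.
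\bibitem[Steinke et al.(2024)]{Steinke} T.~Steinke, M.~Nasr et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186.
\bibitem[Talagrand(1996)]{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[Vaishampayan \& Costa(2003)]{VC} V.~Vaishampayan and S.~Costa. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem[Ye \& Shokri(2022)]{YS} J.~Ye and R.~Shokri. Differentially private learning needs hidden state (or much faster convergence). \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:var} and~\ref{lem:shift}}\label{apx:basic}
\begin{proof}[Proof of Lemma~\ref{lem:var}]
Either condition implies $\mu\ll\mu'$. Let $f=\log(d\mu/d\mu')$ and $H=\KL(\nu\|\mu)<\infty$. Then $\KL(\nu\|\mu')=H+\E_\nu f$ and $(\alpha-1)\Ren_\alpha=\log\E_\mu e^{(\alpha-1)f}$.

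If $\Ren_\alpha\le\alpha a^2$, the Donsker--Varadhan inequality gives $\E_\nu f\le\alpha a^2+H/(\alpha-1)$. The infimum of the right side over $\alpha$ is $a^2+2a\sqrt H$.

Conversely, let $f_k=\min\{f,k\}$, and let $d\nu/d\mu$ be proportional to $e^{(\alpha-1)f_k}$. Then
\[
\log\E_\mu e^{(\alpha-1)f_k}=(\alpha-1)\E_\nu f_k-H\le(\alpha-1)(a^2+2a\sqrt H)-H\le\alpha(\alpha-1)a^2 .
\]
Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $X_i$ be the first chain. Set $Y_0=y$ and
\begin{equation}\label{eq:control}
Y_{i+1}=\Pi_\cK[Y_i+b_i'(Y_i)+v_i+G_i],\qquad v_i=b_i(X_i)-b_i'(Y_i)+\frac{X_i-Y_i}{t-i}.
\end{equation}
Nonexpansiveness gives $\|X_i-Y_i\|\le(1-i/t)z$ by induction. Hence $Y_t=X_t$ and $\|v_i\|\le a+z/t$. Each $v_i$ is a function of the earlier inputs $v_k+G_k$, $k<i$. Replacing these inputs by independent $N(0,\sigma^2I)$ vectors turns $Y$ into the second chain. Gaussian composition and post-processing give the claim.
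\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{apx:contract}
We begin with a remark on differentiation. Consider a chain of the form \eqref{eq:alg} with $C^1$ Lipschitz drifts, started at a fixed point $x$ of the ambient space. Each point to which the projection is applied has a density. By Rademacher's theorem, the projection is almost surely differentiable at all these points. So $x\mapsto X_\tau$ almost surely has a Jacobian $J$ at $x$, given by the chain rule. Its difference quotients are uniformly bounded. For smooth $f$ with bounded gradient, dominated convergence gives
\begin{equation}\label{eq:diff}
\nabla_x\E f(X_\tau)=\E[J^\top\nabla f(X_\tau)].
\end{equation}
All test functions below are of this kind. We first treat one layer with a drift that does not depend on the state.

\begin{lemma}[One layer]\label{lem:one}
Let $\mathcal C$ be compact and convex with diameter at most $\theta$, and let $u_0,\dots,u_{\tau-1}$ be fixed vectors. Let $V_{t+1}=\Pi_{\mathcal C}[V_t+u_t+G_t]$ with $V_0=x$. Then
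\[
\|\nabla_x\E f(V_\tau)\|\le\theta\big(\E\|\nabla f(V_\tau)\|^{3/2}\big)^{2/3}.
\]
\end{lemma}
\begin{proof}
Write $\Lambda=(\E\|\nabla f(V_\tau)\|^{3/2})^{2/3}$ and $\tau_1=\lfloor\tau/2\rfloor\ge\tau/3$. Let $\rho_y$ be the law of $V_\tau$ given $V_{\tau_1}=y$, and let $g(y)=\int f\,d\rho_y$.

For $y,y'\in\mathcal C$, Lemma~\ref{lem:shift} with $a=0$ gives $\Ren_3(\rho_y\|\rho_{y'})\le3\theta^2$. By convexity, the same bound holds with the law of $V_\tau$ in place of $\rho_{y'}$. Since the Jacobians have norm at most one, \eqref{eq:diff} and H\"older's inequality give
\[
\|\nabla g(y)\|\le\int\|\nabla f\|\,d\rho_y\le e^{2\theta^2}\Lambda\qquad(y\in\mathcal C).
\]
So the oscillation of $g$ on $\mathcal C$ is at most $\theta e^{2\theta^2}\Lambda$.

By Lemma~\ref{lem:shift} and Pinsker's inequality, moving the start from $x$ to $x'$ changes the law of $V_{\tau_1}$ by at most $\frac{\sqrt3}2\|x-x'\|$ in total variation. Thus $\E f(V_\tau)=\E g(V_{\tau_1})$ changes by at most $\frac{\sqrt3}2e^{2\theta^2}\theta\Lambda\|x-x'\|\le\theta\Lambda\|x-x'\|$.
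\end{proof}

\begin{lemma}[Many layers]\label{lem:many}
Suppose that every layer has diameter at most $\theta$. Let $\bar b$ be smooth and $(\theta/\tau)$-Lipschitz on the whole space, and let $\bar P$ be the $\tau$-step kernel with drift $\bar b$. Then $\Was(\bar P_x,\bar P_y)\le4\theta\|x-y\|$ for $x,y\in\cK$.
\end{lemma}
\begin{proof}
We first prove the gradient estimate
\begin{equation}\label{eq:grad}
\|\nabla\bar Pf(x)\|\le4\theta\big(\bar P\|\nabla f\|^2(x)\big)^{1/2}\qquad(x\in\cK).
\end{equation}

\emph{Removing the drift from the Jacobian.} Write $X_{t+1}=\Pi_\cK[X_t+Z_t]$ with $Z_t=\bar b(X_t)+G_t$ and $X_0=x$. Let $A_t$ be the Jacobian of $\Pi_\cK$ at $X_t+Z_t$. It is block diagonal and has norm at most one. The Jacobian $J$ is the ordered product of the matrices $A_t(I+\nabla\bar b(X_t))$. So $A=A_{\tau-1}\cdots A_0$ satisfies $\|J-A\|\le e^\theta-1\le2\theta$.

Put $v=\nabla f(X_\tau)$ and $q=A^\top v$. Both are functions of $Z=(Z_t)_{t<\tau}$, and $\|q^j\|\le\|v^j\|$. By \eqref{eq:diff}, the estimate \eqref{eq:grad} follows if we show that
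\begin{equation}\label{eq:block}
\|\E q^j\|\le2\theta\Lambda_j,\qquad\text{where }\Lambda_j=(\E\|v^j\|^2)^{1/2},
\end{equation}
and then sum the squares over $j$.

\emph{Freezing layer $j$.} Let $\mathbb P$ be the law of $Z$. Let $\mathbb Q$ be its law when $\bar b(X_t)$ is replaced by $\bar b(x^j,X_t^{-j})$. The two drifts differ by at most $\theta^2/\tau$, so Gaussian composition gives $\Ren_\alpha(\mathbb Q\|\mathbb P)\le\alpha\theta^4/2$. By Cauchy--Schwarz,
\[
\|\E_{\mathbb P}q^j-\E_{\mathbb Q}q^j\|\le(e^{\theta^4}-1)^{1/2}\Lambda_j .
\]
Under $\mathbb Q$, the path $X^{-j}$ is a function of $G^{-j}$ alone. Given $G^{-j}$, layer $j$ is the chain of Lemma~\ref{lem:one} with $u_t=\bar b^j(x^j,X_t^{-j})$. By \eqref{eq:diff}, $\E_{\mathbb Q}[q^j\mid G^{-j}]$ is the gradient bounded in that lemma, for these fixed $u_t$ and the test function $f(\cdot,X_\tau^{-j})$. Jensen's and H\"older's inequalities now give
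\[
\|\E_{\mathbb Q}q^j\|\le\theta\big(\E_{\mathbb Q}\|v^j\|^{3/2}\big)^{2/3}\le\theta\big(\E_{\mathbb P}(d\mathbb Q/d\mathbb P)^4\big)^{1/6}\Lambda_j\le\theta e^{\theta^4}\Lambda_j .
\]
Adding the last two displays proves \eqref{eq:block}.

\emph{Duality.} We follow \citet{Kuwada}. For bounded Lipschitz $f$, let $f_t(w)=\inf_{w'}\{f(w')+\|w-w'\|^2/(2t)\}$. This Hopf--Lax function is Lipschitz in $(t,w)$ and satisfies $\partial_tf_t+\frac12\|\nabla f_t\|^2=0$ almost everywhere. Mollify it in $(t,w)$, one-sidedly in $t$. By Jensen's inequality, the result $g_t$ satisfies $\partial_tg_t+\frac12\|\nabla g_t\|^2\le0$ everywhere. Along $x_t=(1-t)x+ty$, estimate \eqref{eq:grad} gives
\[
\frac d{dt}\bar Pg_t(x_t)\le-\tfrac12\bar P\|\nabla g_t\|^2(x_t)+4\theta\|x-y\|\big(\bar P\|\nabla g_t\|^2(x_t)\big)^{1/2}\le\tfrac12(4\theta\|x-y\|)^2 .
\]
Integrate and remove the mollification to get $\bar Pf_1(y)-\bar Pf(x)\le\frac12(4\theta\|x-y\|)^2$. By Kantorovich duality, the supremum of the left side over $f$ is $\frac12\Was(\bar P_x,\bar P_y)^2$.
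\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Call layer $j$ narrow if $D_j\le\theta$, and wide otherwise. The wide layers have joint diameter at most $r$.

Fix a value of the wide layers, and take a maximal $r$-separated subset of the product of the narrow layers. By \eqref{eq:small}, the narrow part of $b$ is $(\theta/\tau)$-Lipschitz on this subset. Extend it by Kirszbraun's theorem and mollify at radius $r$. This gives a smooth $(\theta/\tau)$-Lipschitz drift $\bar b$ on the narrow coordinates. Compare any $w\in\cK$ with the nearest point of the subset. The narrow parts of $b(w)$ and $b'(w)$, and also $\bar b$, are each within $2\theta r/\tau$ of the value at that point. So both drifts are within $4\theta r/\tau$ of $\bar b$.

Run the $\bar b$-chain with the same start and noise as either true chain. After $\tau$ steps, the narrow parts differ by at most $4\theta e^\theta r\le r/2$. By Lemma~\ref{lem:many}, the narrow marginals of $P_x^\tau$ and $Q_y^\tau$ are therefore within $4\theta\|x-y\|+r$ in $\Was$. The wide layers add at most $r$. Integrate over an optimal coupling of $\rho,\rho'$ and apply Minkowski's inequality.
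\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}\label{apx:transport}
We first show that for $t\le\tau$, $x\in\cK$ and any law $\rho$,
\begin{equation}\label{eq:local}
\Was(\rho,Q_x^t)\le2\sqrt{\KL(\rho\|P_x^t)}+r .
\end{equation}
Start both chains at $x$, with noise sequences $g$ and $g'$. By \eqref{eq:small}, their distance at time $t$ is at most $e^\theta(\theta r+\sqrt\tau\|g-g'\|)$. Reweight the Gaussian law of $g$ by $d\rho/dP_x^t$, evaluated at the endpoint. The reweighted law produces the output $\rho$ and has relative entropy $\KL(\rho\|P_x^t)$. By Talagrand's inequality, it can be coupled with a Gaussian $g'$ so that $\tau\,\E\|g-g'\|^2\le2\KL(\rho\|P_x^t)$. This proves \eqref{eq:local}, which also holds with $Q=P$.

Now fix $T$ and $\nu$ with $H=\KL(\nu\|\mu_T)<\infty$. Define $\nu_t$ as in the proof of Theorem~\ref{thm:upper}, and let $e_t=\Was(\nu_t,\mu_t')$. For $t\le\tau$, \eqref{eq:local} gives $e_t\le2\sqrt H+r$. For $t>\tau$, \eqref{eq:chain} and \eqref{eq:local} give $\Was(\nu_t,\nu_{t-\tau}P^\tau)\le2\sqrt H+r$. Lemma~\ref{lem:contract} then yields
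\[
e_t\le\tfrac12e_{t-\tau}+2\sqrt H+3r .
\]
By induction, $e_T\le4\sqrt H+6r$. Taking equal datasets gives the bound for $\mu_T$.\qed

\subsection{Proof of Theorem~\ref{thm:lower} when $\tau s\ge C_0r/2$}\label{apx:linear}
Take the admissible domain $[-1,1]^d$ with $d=\lfloor r^2/8\rfloor$, and start at $0$. All losses vanish except one, which is $\mp K\sum_kw_k/\sqrt d$ in the two datasets. The coordinates are independent and have drift $\pm v$, where $v=s/(2\sqrt d)$. Note that $v\tau\ge C_0/2$.

Under drift $+v$, a coordinate has increments $\chi_t\sim N(v,1/\tau)$ before projection. By induction, its value at time $\tau$ is at least
\[
\min\Big\{\sum_{t<\tau}\chi_t,\ \ 1+\min_{1\le i\le\tau}\sum_{i\le t<\tau}\chi_t\Big\}.
\]
The first term is nonpositive with probability at most $e^{-(v\tau)^2/2}$. Since $\E e^{-2v\tau\chi_t}=1$, the maximal inequality for nonnegative martingales shows that the second is nonpositive with probability at most $e^{-2v\tau}$. So the coordinate is positive with probability at least $3/4$. By symmetry, under drift $-v$ it is positive with probability at most $1/4$.

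Let $T=\tau$, and let $\mathcal A$ be the event that more than half of the coordinates are positive. By Hoeffding's inequality, its two probabilities are at least $1-e^{-d/8}$ and at most $e^{-d/8}$. The bound on $\varepsilon^\star$ follows as in Section~\ref{sec:lower}.\qed

\subsection{Proof of Lemma~\ref{lem:real}}\label{apx:real}
\emph{A gradient plus a planar field.} On $\mathcal T$, let $U=E^2/2$, and write $\Gamma,\Gamma'$ for the values at $\psi=\psi(w)$. With the real inner product,
\[
\nabla\psi=(\ii e^{\ii\psi}\uu/|p|,\,0),\qquad\nabla U=w-\Gamma-\ip{w-\Gamma}{\Gamma'}\nabla\psi .
\]
Let $\chi$ be a fixed smooth $[0,1]$-valued function of $U/R^2$ that equals $1$ for $E\le R/4$ and $0$ for $E\ge R/3$. Define
\[
\tilde U=\chi U,\qquad h_\beta=\chi\,\ii e^{\ii\psi}\Big(\beta R-\frac{\ip{w-\Gamma}{\Gamma'}}{|p|}\Big),\qquad b_\beta=\kappa\big[-\nabla\tilde U+(h_\beta\uu,0)\big].
\]
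The set $\{E\le R/3\}$ is a compact subset of $\mathcal T$, so these functions extend smoothly by zero. The formula for $b_\beta$ on $\{E\le R/4\}$ and the bound on $b_\beta-b_0$ follow directly.

On $\mathcal T$ we have $\|\Gamma^{(k)}\|\le\sqrt2R$ and $\|\nabla^k\psi\|\le CR^{-k}$ for $1\le k\le3$. The product rule gives
\begin{equation}\label{eq:derivs}
\|\nabla^k\tilde U\|\le CR^{2-k},\qquad\|\nabla^kh_\beta\|\le CR^{1-k}\qquad(k=0,1,2).
\end{equation}
In particular, $b_\beta$ is $C\kappa$-Lipschitz.

\emph{The losses.} Let $v_1=(\uu,0)$ and $v_2=(\ii\uu,0)$. Let $h_\beta^1,h_\beta^2$ be the real and imaginary parts of $h_\beta$. Put $A=n\kappa/(n_0\eta)$. Since $n\le8n_0$, condition \eqref{eq:case} gives
\begin{equation}\label{eq:A}
Ar\le16\min\{\omega(r),2K\}/C_0 .
\end{equation}
Hence $|Ah_\beta^a/K|\le1/8$. On $[-1/8,1/8]$, the function $F(t)=\sqrt{4(1+4t)^{-2}-1/4}$ is smooth. For $a=1,2$, define
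\begin{align*}
\ell^{\rm pot}(w,z)&=A\tilde U(w),\qquad\qquad\ell^{\rm lin}(w,z)=\tfrac K4\ip{v_1+v_2}w,\\
\ell^{a,\beta}(w,z)&=-\tfrac K2\ip{v_a}w+KF(0)z+KR\sin(z/R)\big[F(Ah_\beta^a(w)/K)-F(0)\big].
\end{align*}
By \eqref{eq:derivs} and \eqref{eq:A}, each loss is a linear function plus a function whose gradient has norm at most $CAR$ and whose Hessian has norm at most $CA$. So its gradients at two points at distance $\delta$ differ by at most
\[
CA\min\{\delta,r\}\le\omega(r)\min\{\delta/r,1\}\le\omega(\delta).
\]
The last step uses concavity and monotonicity of $\omega$.

The gradients of $\ell^{\rm pot}$ and $\ell^{\rm lin}$ have norm at most $K$ and are not clipped. At $z=0$, the gradient of $\ell^{a,\beta}$ is $(-\frac K2v_a,\,KF(t))$ with $t=Ah^a_\beta/K$. Its norm is $2K/(1+4t)>K$. After clipping, its $w$-part is exactly
\[
-\tfrac K4(1+4t)v_a=-\big(\tfrac K4+Ah_\beta^a\big)v_a .
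\]

\emph{The datasets.} Let $\mathcal D_l$ contain $n_0$ copies each of $\ell^{\rm pot}$ and $\ell^{\rm lin}$. For $a=1,2$, add $l$ copies of $\ell^{a,\zeta}$ and $n_0-l$ copies of $\ell^{a,0}$. Fill the remaining places with zero losses. The constant terms cancel, and $h_\beta$ is affine in $\beta$. So the $w$-part of the drift is $b_{\zeta l/n_0}$.\qed

\subsection{Proof of Lemma~\ref{lem:counter}}
We first compare a noisy path with a deterministic one over $\tau$ steps.

\begin{lemma}[Tracking]\label{lem:track}
Let $\bar w_{t+1}=\bar w_t+v_t$ be a deterministic path in a compact convex set of $\R^d$. Let $W_t$ be the projected noisy chain on that set, with drift $b$ and $W_0=\bar w_0$. Suppose that $\|b(w)-v_t\|\le\kappa(C\|w-\bar w_t\|+a)$ for all $w$ in the set and all $t<\tau$. Then $\E\max_{t\le\tau}\|W_t-\bar w_t\|^2\le C(a^2+d)$.
\end{lemma}
\begin{proof}
Let $e_t=\|W_t-\bar w_t\|$ and $V_t=W_t-\bar w_t+b(W_t)-v_t$. Nonexpansiveness gives
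\[
e_{t+1}^2\le\|V_t+G_t\|^2\le e_t^2+C\kappa(e_t^2+a^2)+2\ip{V_t}{G_t}+\|G_t\|^2 .
\]
Since $\E\|G_t\|^2=\kappa d$, Gr\"onwall's inequality bounds $\E e_t^2$ and $\E\|V_t\|^2$ by $C(a^2+d)$. By Doob's inequality, the expected maximum of the martingale $\sum_t\ip{V_t}{G_t}$ is at most $C\sqrt{a^2+d}$. Sum the display over $t$ and take the maximum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Suppose that a block of $\tau$ steps starts at a point $w\in\mathcal T$ of the domain with $E(w)\le R/8$. Let
\[
\Gamma_0=\Gamma(\psi(w)),\qquad\bar w_t=\Gamma_0+(1-\kappa)^t(w-\Gamma_0).
\]
This path stays in the domain and has constant $\psi$. Hence $\bar w_{t+1}=\bar w_t+b_0(\bar w_t)$. Lemma~\ref{lem:track} with $a=\zeta R$ shows that $Y=\max_{t\le\tau}\|W_t-\bar w_t\|$ has mean at most $C\sqrt\zeta R$. Since $b_\beta$ is $C\kappa$-Lipschitz and $\sigma\sqrt\tau=1$, the variable $Y$ is a $C$-Lipschitz function of the standardized noise. So $Y\le R/112$, except with probability $e^{-cR^2}$.

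On this event, the values of $\arg p$ at $W_t$ and $\bar w_t$ differ by at most $4Y/R$. Changing $\psi$ by this amount moves $\Gamma$ by at most $6Y$. Therefore $W_t\in\mathcal T$, the angle $\psi(W_t)$ is within $4Y/R<\pi$ of $\psi(w)$, and
\[
E(W_t)\le(1-\kappa)^tR/8+7Y\le(1-\kappa)^tR/8+R/16 .
\]
This is at most $R/4$ throughout the block and at most $R/8$ at its end. So the $x$-part of $W_t$ follows \eqref{eq:osc} during the block, and $\psi$ increases by the corresponding $\xi_i$. A union bound over the $k$ blocks finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:osc}}\label{apx:osc}
Given $X_t$, the coordinates of $X_{t+1}$ are independent and have no atoms. Thus $p(X_t)\ne0$ for all $t$, almost surely. Let $\delta(x)=\|x-o(x)\|$. This is the distance from $x$ to the circle $\{Re^{\ii\psi}\uu\}$, so it is $1$-Lipschitz. Nonexpansiveness gives
\[
\delta(X_{t+1})\le\|(1-\kappa)(X_t-o(X_t))+\ii\kappa\beta\,o(X_t)+G_t\| .
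\]
By convexity of the square, $\E[\delta(X_{t+1})^2\mid X_t]\le(1-\kappa)\delta(X_t)^2+\kappa(\beta^2R^2+2d_1)$. With $V=2\zeta^2R^2$, it follows that from any start
\begin{equation}\label{eq:lyap}
\E\,\delta(X_t)^2\le(1-\kappa)^t\delta(X_0)^2+V .
\end{equation}

\textbf{The mean.} By \eqref{eq:lyap}, we have $\delta(X_{i\tau})\le R/4$ except with probability $32\zeta^2$. From such a point, run the noiseless iteration $\bar x_{t+1}=\bar x_t+a_\beta(\bar x_t)$. It stays in $\mathcal X$ by convexity, and $|p(\bar x_t)|$ stays in $[3R/4,2R]$. Each step turns $p$ by the angle
\[
\arctan\frac{\kappa\beta R}{(1-\kappa)|p(\bar x_t)|+\kappa R}\in[\kappa\beta/4,\,2\kappa\beta].
\]
So the total angle $\bar\xi$ over $\tau$ steps lies in $[\beta/4,2\beta]$.

For every $x$, we have $\|o(x)-o(\bar x_t)\|\le2R\,|p(x)-p(\bar x_t)|/|p(\bar x_t)|\le3\|x-\bar x_t\|$. Lemma~\ref{lem:track} with $a=0$ therefore shows that $Y=\|X_{(i+1)\tau}-\bar x_\tau\|$ has mean at most $C\sqrt{d_1}\le C\zeta^2R$. Also $|\xi_i-\bar\xi|\le CY/R$. For $Y\le R/4$ this follows from the smoothness of the argument, and otherwise from $|\xi_i-\bar\xi|\le2\pi$. Altogether,
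\[
\beta/4-C\zeta^2\le\E\xi_i\le2\beta+C\zeta^2 .
\]
Comparing $\beta=\zeta$ with $\beta=0$ proves the first claim.

\textbf{The variance.} The oscillator commutes with multiplication by unit complex numbers. Let $S_i$ be $X_{i\tau}$ rotated so that $p(S_i)>0$. Then $(S_i)$ is a Markov chain, whose kernel we call $\mathsf Q$. The conditional mean of $\xi_i$ given the past up to time $i\tau$ is $g(S_i)$, for a function $g$ with $|g|\le\pi$. Put $u=\delta^2/V$. By \eqref{eq:lyap}, $\mathsf Qu\le u/2+1$ and $\E u(S_i)\le1$.

Consider states $x,x'$ of this chain with $u(x)+u(x')\le8$. Since $o(x)=o(x')=R\uu$, we have $\|x-x'\|\le4\sqrt V$. Apply the construction \eqref{eq:control} over $\tau$ steps, with both drifts equal to $a_\beta$. Since $\|a_\beta\|\le\kappa(\delta+\zeta R)$, the controls satisfy
\[
\|v_t\|\le2\kappa\big(\delta(X_t)+\zeta R+\|x-x'\|\big).
\]
By \eqref{eq:lyap} and Gaussian composition, $\KL(\mathsf Q_x\|\mathsf Q_{x'})\le CV$. Hence $\TV(\mathsf Q_x,\mathsf Q_{x'})\le1-q$, where $q=\frac12e^{-CV}$.

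Following \citet{HM}, let $\mathsf d(x,x')=\mathbf 1\{x\ne x'\}(1+qU/12)$ with $U=u(x)+u(x')$. Take one step from $x\neq x'$ under a maximal coupling. If $U\le8$, the expected new distance is at most $1-q+6q/12=1-q/2$. If $U>8$, it is at most $1+qU/16$. In both cases it is at most $(1-q/10)\,\mathsf d(x,x')$. Iterating gives
\[
|\mathsf Q^lg(x)-\mathsf Q^lg(R\uu)|\le2\pi(1-q/10)^l(1+u(x)).
\]
Therefore
\[
|\operatorname{Cov}(\xi_i,\xi_{i+1+l})|=|\operatorname{Cov}(\xi_i,\mathsf Q^lg(S_{i+1}))|\le C(1-q/10)^l .
\]
Summing, $\operatorname{Var}\Xi_k\le Ck/q\le ke^{C\zeta^2R^2}$.\qed

\subsection{Proofs of Corollaries~\ref{cor:holder} and~\ref{cor:smooth}}\label{apx:cor}
Here we use the original units.

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
\emph{Upper bound.} Let $C_1=4/\theta^3$. Suppose first that $C_1B<m^{(1-\lambda)/2}$ and $C_1S<\sqrt m$. Take $\tau=\lceil D^2/(\theta\sigma)^2\rceil\le2D^2/(\theta\sigma)^2$, so that $\Delta(\theta\sigma\sqrt\tau)=0$. Take $r=xD$ with $x^2=\phi_\lambda(C_1B)+\phi_0(C_1S)$. Then
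\[
\tau\Omega(r)\le2\theta^{-2}D(Bx^\lambda+S)\le\theta r,
\]
and Theorem~\ref{thm:upper} gives $\varepsilon^\star\le4\alpha x^2$.

Otherwise, $\phi_\lambda(C_1B)+\phi_0(C_1S)\ge m$. Take $r=\sqrt mD$ and $\tau=\lfloor\theta r/(\eta Lr^\lambda+s)\rfloor\ge2$. Theorem~\ref{thm:upper} gives $\varepsilon^\star\le C\alpha(Bm^{(1+\lambda)/2}+S\sqrt m)$. Each of these two terms is at most the larger of $m$ and the corresponding value of $\phi$.

\emph{Lower bound.} Let $c_1=1/(4C_0^3)$, and assume $\phi_\lambda(c_1B)\ge C_0\log n$. Let $x\le\sqrt m$ be the largest number with $x^{1-\lambda}\le c_1B$. Take $r=xD$ and $\tau=\lceil\tau_0\rceil$, where
\[
\tau_0=\frac{C_0r}{\eta Lr^\lambda}=\frac{C_0x^{1-\lambda}}B\cdot\frac{D^2}{\sigma^2}\le\frac{D^2}{4C_0^2\sigma^2}.
\]
If $x<\sqrt m$, the last inequality is an equality, and $\sigma\le cD$ gives $\tau_0\ge1$. If $x=\sqrt m$, the second small-step assumption gives $\tau_0\ge1$. So $\tau\le2\tau_0$, and $\Delta(C_0\sigma\sqrt\tau)=\sqrt mD\ge r$. Moreover, $\tau\Omega(r)\ge C_0r$ and
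\[
\Phi\ge\frac{Bx^{1+\lambda}}{2C_0}\ge c_1Bx^{1+\lambda}=\phi_\lambda(c_1B).
\]
Theorem~\ref{thm:lower} gives $\varepsilon^\star\ge c\,\phi_\lambda(c_1B)$. Thus $\varepsilon^\star\ge c\,\phi_\lambda(c_1B)-C\log n$ in all cases. The same argument with $(0,S,s)$ in place of $(\lambda,B,\eta L)$ handles the other term. Average the two bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
For the upper bound, apply Theorem~\ref{thm:upper} with $\tau=\lfloor\theta/(2\eta L)\rfloor$ and $r=\max\{\Delta(\theta\sigma\sqrt\tau),2\tau s/\theta\}$. Every layer counted in $\Delta$ has $B_j>\theta^3/4$.

For the lower bound, take $\tau=\lceil C_0/(\eta L)\rceil$ and $r=\Delta(C_0\sigma\sqrt\tau)$. Every layer with $B_j>2C_0^3$ is counted, and it contributes at least $B_j/(2C_0)$ to $\Phi$. Apply Theorem~\ref{thm:lower} if $\Phi\ge C_0\log n$. Otherwise the claimed bound is nonpositive.
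\end{proof}

\subsection{Proof of Proposition~\ref{prop:tv}}\label{apx:tv}
Let $\delta_t=\TV(\mu_t,\mu_t')$ and $h=\log(1/\varsigma)$. Let $J$ be the least integer with $2^{J-1}\ge8\sqrt h+12$. From a common starting law, replacing $Q$ by $P$ for at most $J\tau$ steps changes the output by at most $\varsigma\sqrt J/2$ in total variation. This follows from Gaussian composition and Pinsker's inequality.

Suppose $\delta_t\ge\varsigma$. Write $\mu_t-\mu_t'=\delta_t(\nu-\nu')$ with probability measures $\nu\le\mu_t/\delta_t$ and $\nu'\le\mu_t'/\delta_t$. Both $\KL(\nu\|\mu_t)$ and $\KL(\nu'\|\mu_t')$ are at most $h$. Lemma~\ref{lem:transport}, used for both orders of the datasets, gives $\Was(\nu,\nu')\le8\sqrt h+12r$.

After $(J-1)\tau$ steps of $P$, this distance is at most $1+5r$, by Lemma~\ref{lem:contract}. After $\tau$ further steps, \eqref{eq:shift} and joint convexity bound the $\KL$ divergence by $2(1+6r)^2\le4+144r^2$. So the total variation distance is at most $1-q$, where $q=\frac12e^{-4-144r^2}$. Hence, for every $t$,
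\[
\delta_{t+J\tau}\le\max\{\varsigma,(1-q)\delta_t\}+\varsigma\sqrt J/2 .
\]
Also $\delta_t\le\varsigma\sqrt J/2$ for $t\le J\tau$. By induction, $\delta_t\le2\varsigma\sqrt J/q$ for all $t$. Finally, $J\le C\log(e/\varsigma)$.\qed

\subsection{Comparison to \citet{CL}}
We justify the first row of Table~\ref{tab}. Their bound for H\"older gradients is a composition term over the steps after a time $t_0$, plus a shift term that is at least $\frac\alpha{2\sigma^2}\sum_{t\ge t_0}a_t^2$. The shifts obey $a_t=A_t-A_{t+1}+\eta LA_t^\lambda$ and $A_T=0$, and $A_{t_0}$ is at least their tracked $W_\infty$ bound.

That tracked bound reaches the diameter $\sqrt mD$ in finite time. For any earlier $t_0$, the composition term diverges as $T\to\infty$. For any later $t_0$,
\[
\sum_ta_t^2\ge4\eta L\sum_tA_t^\lambda(A_t-A_{t+1})\ge4\eta L\int_0^{\sqrt mD}x^\lambda\,dx .
\]
So for large $T$, their bound is at least $\frac{2\alpha}{1+\lambda}Bm^{(1+\lambda)/2}$ for every allocation of the shifts.

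\end{document}
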